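# Learning When from Whether: Optimal Sample Complexity of Timely Intervention from Outcome Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Logs of an autonomous agent usually record whether a run failed, but not when it went wrong. We study how many such outcome labels are needed to intervene in time. Trajectories are i.i.d. within each outcome, and an unknown monitor in a given class never fires on successes. The learned monitor may stop at most an $\epsilon_0$ fraction of successes, and may be later than the unknown monitor on at most an $\epsilon_1$ fraction of failures. For classes of VC dimension $d\ge10$, budgets at most $1/200$, and failure probability $\delta\le1/4$, the worst-case sample complexity is
$$
\Theta\left(\frac{d\log(1/\epsilon_1)}{\epsilon_0\epsilon_1}+\frac{\log(1/\delta)}{\min\{\epsilon_0,\epsilon_1\}}\right),
$$
whatever the horizon. If $d$ is instead the dimension of per-step predicates on at most $T$ steps, $\log(1/\epsilon_1)$ becomes $\log(T/\epsilon_1)$. Labels for the first faulty step replace the product of the budgets by their minimum, but fewer than a constant multiple of $d/\epsilon_1$ such labels do not improve the leading term. With equal budgets $\epsilon$ and constant confidence, every nontrivial class containing the silent monitor has rate $1/\epsilon$, has rate $1/\epsilon^2$ up to a logarithm, or is not learnable. Our learner treats failed trajectories as voters who rank monitors by earliness, and builds a stable committee one scale at a time. Its running time is not polynomial in $d$.

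## 1 Introduction

An agent that works unattended should be interrupted soon after its run goes wrong and left alone otherwise. The data for learning such a monitor are weak. A test suite or a user reports whether each past run ended well. Locating the step at which a bad run became bad requires someone to read it, which is the main expense of process supervision (Uesato et al., 2022; Lightman et al., 2023).

Theory has approached the task from two sides. On one side, Chen et al. (2026) learn a Boolean monitor from outcome labels and intervene through a betting statistic. They bound false interventions and missed detections in terms of empirical quantities and stability parameters. These bounds do not compare the intervention time with that of other monitors in the class. On the other side, Balcan et al. (2025) learn verifiers that return the first faulty step, but their basic model supplies that step in the training data.

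Outcome labels generally do not identify the first faulty step. An intervention, however, only has to come no later than that step. This leads to our question: *How many outcome labels does it take to intervene no later than the first error?*

We answer it up to absolute constants. Our contributions are as follows.

1. **An optimal learner (Theorem 6).** Suppose the data are i.i.d. within each outcome, the class has VC dimension $d$, and the comparator raises no false alarms. At constant confidence, $O(d\log(1/\epsilon_1)/(\epsilon_0\epsilon_1))$ successes and only $O(d\log(1/\epsilon_1)/\epsilon_1)$ failures suffice. Neither the horizon nor a stability condition enters. The theorem also covers per-step predicates and comparators that sometimes raise false alarms.

2. **The price of outcome labels (Theorem 8).** For $d\ge10$ and small budgets, the total sample size is optimal in the worst case, including its logarithm. The lower bound survives $cd/\epsilon_1$ step labels, while $Cd/\epsilon_1$ step labels remove it. At equal budgets, withholding step labels therefore costs a factor $\Theta(\epsilon^{-1}\log(1/\epsilon))$. The one-step case closes a logarithmic gap in the PQ learning model of Goldwasser et al. (2020).

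3. **A classification (Theorem 11).** For each nontrivial class containing the silent monitor, two combinatorial parameters decide whether the rate is linear, quadratic up to a logarithm, or infinite.

4. **Known laws and arbitrary sequences (Propositions 3 and 4).** For finite classes and known laws, we find the exact worst-case exchange rate between false alarms and lateness. We also give an online guarantee for finite classes that needs no sampling assumption.

The closest earlier results are quadratic bounds for selective prediction, due to Goldwasser et al. (2020) for one step and to Goel et al. (2026) for finite classes of policies. Section 8 compares them with ours.

## 2 Preliminaries

We write $[n]:=\{1,\ldots,n\}$ and $(x)_+:=\max\{x,0\}$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. The *traces* of a set family on a finite set are its intersections with that set. By Sauer's lemma, a family of VC dimension at most $d$ has at most $(em/d)^d$ traces on $m\ge d$ points.

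Let $\mathcal Z$ be the set of finite sequences over a countable alphabet of steps, including the empty sequence. Its elements are *histories*. For $\omega\in\mathcal Z$, let $\omega_{\le t}$ be the prefix of length $t$, or all of $\omega$ if it is shorter.

A *monitor* $\tau$ is given by an *alarm set* $F_\tau\subseteq\mathcal Z$ that omits the empty history and is closed under extension. It fires at time
$$
\tau(\omega):=\inf\{t:\omega_{\le t}\in F_\tau\},\qquad \inf\emptyset:=\infty .
$$
The *silent* monitor has an empty alarm set. The traces and VC dimension of a class $\mathcal T$ of monitors are those of its alarm sets. Appendix A collects the auxiliary lemmas.

## 3 Problem Statement: Timely Intervention from Outcome Labels

Let $P_0$ and $P_1$ be arbitrary laws on $\mathcal Z$. They describe complete trajectories with label $Y=0$ (*successes*) and $Y=1$ (*failures*), and their supports may overlap. The learner observes independent samples $S_0\sim P_0^{n_0}$ and $S_1\sim P_1^{n_1}$. For monitors $\sigma$ and $\tau$, define
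$$
\mathrm{FA}(\sigma):=P_0(\sigma<\infty),\qquad \mathrm{Late}(\sigma;\tau):=P_1(\sigma>\tau).
$$

**Definition 1.** A learner is *$(\epsilon_0,\epsilon_1,\delta)$-reliable* for $\mathcal T$ if the following holds for all $P_0,P_1$ and every $\tau^\star\in\mathcal T$ with $\mathrm{FA}(\tau^\star)=0$. With probability at least $1-\delta$, its output $\widehat\tau$ satisfies
$$
\mathrm{FA}(\widehat\tau)\le\epsilon_0
\quad\text{and}\quad
\mathrm{Late}(\widehat\tau;\tau^\star)\le\epsilon_1 .
$$
The learner may be randomized, and $\widehat\tau$ need not belong to $\mathcal T$.

The comparison is made trajectory by trajectory. Hence, for every delay cost $g(\omega,t)\in[0,1]$ that is nondecreasing in $t$, the expected cost of $\widehat\tau$ on failures exceeds that of $\tau^\star$ by at most $\epsilon_1$. The learner does not need to know $g$.

In the *first-error model* we also have $P_1(\tau^\star<\infty)=1$. A run then fails exactly when it contains an error, and $\tau^\star(\omega)$ is the first faulty step. A *step label* reveals this value. Our upper bounds for outcome labels do not assume this model, and the lower bounds of Theorem 8 hold within it.

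**Assumption 2 (Growth).** For an integer $d\ge1$ and a real $\Lambda\ge1$, the class $\mathcal T$ has at most $(e\Lambda m/d)^d$ traces on any $m\ge d$ histories.

Three examples follow from Sauer's lemma.

- A class of VC dimension at most $d$ has $\Lambda=1$, with no limit on trajectory length.
- A *first-hit* monitor fires at the first nonempty prefix on which a predicate holds. If the predicates have VC dimension at most $d$ and trajectories have at most $T$ steps, then $\Lambda=T$.
- The betting rules of Chen et al. (2026) use an OR of at most $K_{\mathcal S}$ conjunctions, each with at most $K_{\mathcal R}$ predicates from a pool $\Xi$. They fire when its running count crosses a line within a window ending at $T_1$. There are at most $(|\Xi|+1)^{K_{\mathcal R}K_{\mathcal S}}$ formulas, and half-planes have VC dimension three. We may thus take $d=K_{\mathcal R}K_{\mathcal S}+3$ and $\Lambda=\max\{|\Xi|+1,T_1\}$, covering all stakes and thresholds.

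## 4 Motivation: Failures as Voters

The successes rule out monitors that raise false alarms. The difficulty is to choose among those that remain. Firing as soon as any of them fires is never late, but the union of many accurate monitors can be inaccurate.

Selecting a single monitor also fails. Suppose a failure starts with a uniform symbol $z\in\mathbb Z_M$, and monitor $\tau_j$ fires at time
$$
1+\bigl((j-z)\bmod M\bigr). \tag{1}
$$
Then $\tau_j$ is later than $\tau_{j-1}$ unless $z=j$. This is Condorcet's paradox, with failures as voters who prefer earlier alarms. As in voting, the remedy is a committee.

A *committee* is a finitely supported nonnegative measure $\nu$ on monitors, with total mass $|\nu|$. Put
$$
\nu(u):=\nu\{\tau:u\in F_\tau\},\qquad q_\nu(\omega,\tau):=\nu\{\tau':\tau'(\omega)\le\tau(\omega)\}.
$$
Let $\tau_\nu$ be the monitor with alarm set $\{u:\nu(u)\ge1\}$. Adding mass can only make $\tau_\nu$ earlier. For $k\ge1$, a committee of mass $k$ on a class $V$ is *stable* for a law $Q$ if
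$$
\mathbb E_{\omega\sim Q}\bigl(1-q_\nu(\omega,\tau)\bigr)_+\le\frac1{2k}\qquad\text{for all }\tau\in V. \tag{2}
$$
This is a fractional form of the stable lotteries of Cheng et al. (2020). Lemma 13 shows that such committees exist. Three questions remain.

1. **What a committee costs.** Each unit of mass adds false alarms. Section 5 gives the exchange rate.
2. **How to learn one from few failures.** Uniform convergence over committees of size $1/\epsilon_1$ suggests about $d/\epsilon_1^2$ failures. Discretizing the firing times introduces the horizon. Section 6 avoids both costs by halving the lateness in stages.
3. **Whether another method could do better.** Section 7 gives matching lower bounds.

Algorithm 1 summarizes the learner. Its batch sizes are specified in Appendix C, and all choices are made by fixed rules.

> **Algorithm 1.** Input: $S_0,S_1,\mathcal T,\epsilon_1,\delta$, and an integer tolerance $b\ge0$.
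>
> **Cover**$(V,S_1,\epsilon,\delta)$. Set $\nu\leftarrow0$, and return it if $V$ is empty. For $j=0,\ldots,\lceil\log_2(1/\epsilon)\rceil-1$, put $\rho=2^{-j}$ and $\theta=\rho/48$, and do the following.
> 1. Take a fresh batch $\omega_1,\ldots,\omega_m$ from $S_1$. List the distinct sets $I(\tau)=\{i:\tau(\omega_i)<\tau_\nu(\omega_i)\}$ for $\tau\in V$.
> 2. For each listed $I$, choose a committee $\mu_I$ of mass $8$ on $V$ that is stable for the empirical law of $(\omega_i)_{i\in I}$. Use $\mu_\emptyset=0$.
> 3. On a second fresh batch, run the reweighting rule of Section 5 over the list $(\tau_{2\mu_I})_I$, with threshold $\theta$ and rate $1$. Let $\bar\pi$ be the average of the normalized weight vectors it uses.
> 4. Set $\nu\leftarrow\nu+(4/\theta)\sum_I\bar\pi(I)\mu_I$.
>
> Return $\nu$.
>
> **Vote.** Form the subsamples $S_0^1,\ldots,S_0^N$ of Lemma 12. Let $V_i$ contain the members of $\mathcal T$ that fire on at most $b$ entries of $S_0^i$. Put $\nu_i=\mathbf{Cover}(V_i,S_1,\epsilon_1/8,\delta/32)$. The output $\widehat\tau$ fires once at least $3N/4$ of the monitors $\tau_{\nu_i}$ have fired.

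## 5 Intervening by Committee

We first suppose that both laws are known. A *randomized monitor* is drawn afresh for each trajectory, and its two errors are averaged over the draw.

**Proposition 3.** Let $0<\epsilon<1/2$ and $\eta\ge0$.

1. For every finite $\mathcal T$ and all $P_0,P_1$, some randomized monitor $\sigma$ has $\mathrm{FA}(\sigma)\le\eta/(2\epsilon)$ and $\mathrm{Late}(\sigma;\tau)\le\epsilon$ for all $\tau\in\mathcal T$ with $\mathrm{FA}(\tau)\le\eta$.
2. If $\eta\le\epsilon$, the bound $\eta/(2\epsilon)$ cannot be replaced by any smaller number.

*Proof.* See Appendix B.

Thus matching every accurate monitor multiplies the false-alarm rate by $1/(2\epsilon)$ in the worst case. With $n_0$ successes, one cannot distinguish a rate of zero from a rate near $1/n_0$. This explains why the two budgets will multiply.

The *reweighting rule* for a finite list of monitors has a threshold $\theta\in(0,1)$ and a rate $\lambda\in(0,1]$. All weights start at one. In round $t$, it uses the monitor $\sigma_t$ that fires once a $\theta$ fraction of the total weight has fired. It then sees the complete trajectory and its label.

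- After a success, it sets to zero the weight of every monitor that fired.
- After a failure, it multiplies by $1+\lambda$ the weight of every monitor that fired strictly before $\sigma_t$.

**Proposition 4.** Run this rule with $H$ monitors on any sequence of $n$ labeled trajectories. Let $\tau^\star$ be a listed monitor that fires on no success. Let $M_0$ count the false alarms, and let $M_1$ count the failures on which $\sigma_t>\tau^\star$. Then
$$
M_1\log(1+\lambda)+\theta M_0\le\log H+\lambda\theta n. \tag{3}
$$
In particular, for $\epsilon_0,\epsilon_1\in(0,1)$, the choices $\lambda=\epsilon_0/2$ and $\theta=\epsilon_1/4$ give $M_y\le\epsilon_yn$ for both $y$ whenever $n\ge8\log H/(\epsilon_0\epsilon_1)$.

*Proof.* See Appendix B.

## 6 Learned Intervention Guarantees

For an infinite class, we need a short list to which Proposition 4 can be applied. Suppose the current committee is late on a set $B$ of probability at most $\rho$. Among the traces enumerated by **Cover** is the set of sample points in $B$. The corresponding committee has constant mass and repairs most of $B$. The learner cannot tell which trace this is, so it competes with all of them. Only the number of traces matters, not the number of possible firing times.

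**Proposition 5.** Let $V$ satisfy Assumption 2, let $\epsilon,\delta\in(0,1/2)$, and suppose
$$
n_1\ge C\,\frac{d\log(e\Lambda/\epsilon)+\log(1/\delta)}{\epsilon}.
$$
Then **Cover** returns a committee $\nu$ on $V$ with $|\nu|\le2^{12}/\epsilon$. For every $P_1$ and every fixed $\tau^\star\in V$, we have $\mathrm{Late}(\tau_\nu;\tau^\star)\le\epsilon$ with probability at least $1-\delta$.

*Proof.* See Appendix C.

The vote over subsamples then controls false alarms without a factor $\log(1/\epsilon_0)$.

**Theorem 6 (Learned intervention guarantees).** Suppose Assumption 2 holds. Let $\epsilon_1,\delta\in(0,1/2)$, $\eta\in[0,1]$, and $n_0\ge1$, and put
$$
L:=d\log(e\Lambda/\epsilon_1).
$$
Run Algorithm 1 with $n_1\ge C(L+\log(1/\delta))/\epsilon_1$. Take $b=0$ if $\eta=0$, and $b=\lfloor2\eta n_0+\log(4/\delta)\rfloor$ otherwise. For all $P_0,P_1$ and every $\tau^\star\in\mathcal T$ with $\mathrm{FA}(\tau^\star)\le\eta$, with probability at least $1-\delta$,
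$$
\mathrm{Late}(\widehat\tau;\tau^\star)\le\epsilon_1,
\qquad
\mathrm{FA}(\widehat\tau)\le\frac C{n_0}\left(\frac{L+b}{\epsilon_1}+\log\frac1\delta\right).
$$
In particular, the algorithm with $b=0$ is $(\epsilon_0,\epsilon_1,\delta)$-reliable once $n_0\ge C(L/\epsilon_1+\log(1/\delta))/\epsilon_0$.

*Proof.* See Appendix D.

For $\eta>0$, the tolerance $b$ contributes a term of order $\eta/\epsilon_1$. Proposition 3 shows that such a term is needed even with known laws.

The theorem also transfers to the sampling assumption of Chen et al. (2026). There, each class has $n_y$ observed and $m_y$ unobserved trajectories. Conditionally on the label of the next trajectory, the joint law is invariant under permutations within each class, with the next trajectory included in its class.

**Corollary 7.** Suppose this assumption holds with $m_y\ge n_y$, Assumption 2 holds, and $\tau^\star\in\mathcal T$ fires on no success. Let $\epsilon_0,\epsilon_1,\beta\in(0,1/2)$. Let $n_0,n_1$ meet the reliability bounds of Theorem 6 at $(\epsilon_0/4,\epsilon_1/4,\delta)$, where $\delta=\beta\min\{\epsilon_0,\epsilon_1\}/2$. Then a randomized learner has the following property for each $y$. Given that the next label is $y$, with probability at least $1-\beta$, its type-$y$ error probability conditional on its training data and coins is at most $\epsilon_y$. Type $0$ is a false alarm, and type $1$ is firing later than $\tau^\star$.

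*Proof.* See Appendix D.

## 7 The Price of Outcome Labels

**Theorem 8 (Lower bounds).** Let $d\ge10$, $\epsilon_0,\epsilon_1\in(0,1/200]$, and $\delta\in(0,1/4]$. The following hold even if reliability is required only in the first-error model.

1. For some class of VC dimension at most $d$, on trajectories of length at most two, every reliable learner has
$$
n_0\ge c\,\frac{d\log(1/\epsilon_1)}{\epsilon_0\epsilon_1}.
$$
This remains true if the learner knows $P_1$ and receives step labels for up to $cd/\epsilon_1$ independent failures.
2. For every $T\ge2$, some predicate class of VC dimension at most $d$ has first-hit monitors that require $n_0\ge c\,d\log(T/\epsilon_1)/(\epsilon_0\epsilon_1)$ on trajectories of length at most $T$.
3. For some class of VC dimension one, on trajectories of length at most two, every reliable learner has $n_y\ge c\log(1/\delta)/\epsilon_y$ for both $y$.

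*Proof.* See Appendix E.

Every monitor is the first-hit monitor of its own alarm set. Theorems 6 and 8 therefore determine the worst-case value of $n_0+n_1$, in this parameter range, as
$$
\Theta\left(\frac{d\log(\Lambda/\epsilon_1)}{\epsilon_0\epsilon_1}+\frac{\log(1/\delta)}{\min\{\epsilon_0,\epsilon_1\}}\right).
$$
Here $\Lambda=1$ for monitor classes of dimension $d$, and $\Lambda=T$ for predicate classes of dimension $d$.

Randomized monitors do not improve this rate. The histories on which such a monitor has fired with probability at least $1/2$ form an alarm set, and this at most doubles both errors.

With enough step labels, the task becomes ordinary classification.

**Proposition 9.** In the first-error model, let $\mathcal T$ have VC dimension at most $d$, and let $\epsilon_0,\epsilon_1,\delta\in(0,1/2)$. If every failure carries a step label, then $n_y=C(d+\log(1/\delta))/\epsilon_y$ suffices for reliability.

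*Proof.* See Appendix F.

So the worst-case number of successes drops by a factor of order $\epsilon_1^{-1}\log(1/\epsilon_1)$ when the number of step labels grows from $cd/\epsilon_1$ to $Cd/\epsilon_1$, at constant confidence.

In realizable *PQ learning*, a learner receives labeled points from a law $P$ and unlabeled points from a law $Q$. It returns a classifier that may abstain. The goals are $P(\text{abstain})\le\epsilon_0$ and $Q(\text{wrong prediction})\le\epsilon_1$.

**Corollary 10.** On countable domains, for $d\ge10$, $\epsilon_0,\epsilon_1\le1/200$, and confidence $3/4$, PQ learning of classes of VC dimension $d$ requires $\Theta(d\log(1/\epsilon_1)/(\epsilon_0\epsilon_1))$ labeled points in the worst case. The upper bound uses $O(d\log(1/\epsilon_1)/\epsilon_1)$ unlabeled points.

*Proof.* See Appendix F.

We finally consider individual classes. A *star* of size $k$ consists of histories $u_1,\ldots,u_k$ and monitors $\tau_1,\ldots,\tau_k\in\mathcal T$ such that $u_i\in F_{\tau_j}$ exactly when $i=j$. Let $s$ be the supremum of the sizes of stars. This is the star number of Hanneke and Yang (2015), centered at the silent monitor. Let $n(\epsilon)$ be the least $n$ for which an $(\epsilon,\epsilon,1/4)$-reliable learner exists with $n_0=n_1=n$.

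**Theorem 11 (Trichotomy).** Let $\mathcal T$ contain the silent monitor and at least one other, and let $D$ be its VC dimension. As $\epsilon\to0$, with constants depending on $\mathcal T$:

1. If $s<\infty$, then $n(\epsilon)=\Theta(1/\epsilon)$.
2. If $s=\infty$ and $D<\infty$, then $n(\epsilon)$ is $\Omega(\epsilon^{-2})$ and $O(\epsilon^{-2}\log(1/\epsilon))$.
3. If $D=\infty$, then $n(\epsilon)=\infty$ for every $\epsilon<1/4$.

*Proof.* See Appendix F.

## 8 Related Work

Our formulation keeps the two outcome classes and two error budgets of Chen et al. (2026), and replaces their separation objective by a comparison of stopping times. Baidya et al. (2026) and Liang et al. (2026) train early-warning monitors from outcomes in practice. Goel et al. (2017) bound the number of trajectories needed to optimize one fixed stopping objective. Balcan et al. (2025) study verifiers trained with first-error labels. Jia et al. (2025) show that, in reinforcement learning under coverage conditions, outcome supervision matches process supervision up to factors polynomial in the horizon. Their criterion is policy value, so our separation does not conflict with their result.

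The closest techniques come from selective prediction. Goldwasser et al. (2020) abstain on a union of few disagreement regions. They obtain a quadratic rate for PQ learning, with upper and lower bounds that differ by a logarithm. Goel et al. (2026) stop an imitation policy using a small set of validator policies. For finite classes of deterministic policies, they obtain a horizon-free bound of order $\widetilde O(\log|\Pi|/\epsilon^2)$. The quadratic phenomenon and the use of small committees for stopping are thus already present in these works. What we add is the optimal rate in both budgets for infinite classes, a near-linear requirement on the second sample, the threshold for step labels, and the trichotomy.

Stable lotteries and the minimax argument of Lemma 13 are due to Cheng et al. (2020). Jiang et al. (2020) and Charikar et al. (2025) obtain small deterministic committees. Our reweighting rule is in the style of Winnow (Littlestone, 1988) and of deterministic apple tasting (Chase and Mehalel, 2024). Learning once for each possible trace follows Hopkins et al. (2022), and the subsample vote is that of Hanneke (2016). The random family in our lower bound is modeled on lower bounds for $\epsilon$-nets (Komlós et al., 1992). The factor $\log T$ has a counterpart in multiple-instance learning (Sabato and Tishby, 2012).

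## 9 Discussion

Outcome labels suffice to intervene no later than an unknown sound monitor in any VC class, and their worst-case cost is now known up to constants. In the hard instances, the scarce resource is successes: they are what allows the learner to trust many monitors at once.

Several limits remain. Algorithm 1 enumerates traces, so it is not efficient for large $d$. The guarantee holds for each fixed comparator, and we do not claim it simultaneously over an infinite class. We have shown that the total sample size is optimal, but not that the logarithm in $n_1$ alone is necessary. The sharp logarithm for $d<10$ is also left open.

## Appendix A. Auxiliary Lemmas

**Lemma 12 (Hanneke, 2016, Theorem 2 and its proof).** For every $n$, there is a list of subsamples of a sample of size $n$, specified by their indices, with the following property. Let a class have VC dimension at most $v\ge1$, and let the sample be i.i.d. and labeled by a member of the class. Let a deterministic map send each labeled sample to a member consistent with it. For $\delta\in(0,1/2)$, with probability at least $1-\delta$, the majority vote of its outputs on the subsamples has error at most $C(v+\log(1/\delta))/n$.

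**Lemma 13 (Stable committees).** Let $V$ be nonempty and $k\ge1$. If $V$ is finite or $Q$ has finite support, then a committee of mass $k$ on $V$ satisfies (2).

*Proof.* On finitely many trajectories, there are finitely many vectors of firing times. We may therefore assume that $V$ is finite. For probability vectors $\mu,\pi$ on $V$, put
$$
G(\mu,\pi):=\mathbb E_{\tau\sim\pi}\,\mathbb E_{\omega\sim Q}\bigl(1-kq_\mu(\omega,\tau)\bigr)_+ .
$$
This function is continuous, convex in $\mu$, and linear in $\pi$. For fixed $\omega$ and $\tau\sim\pi$, the variable $q_\pi(\omega,\tau)$ is the distribution function of $\tau(\omega)$ evaluated at $\tau(\omega)$. It is thus stochastically at least uniform, so
$$
G(\pi,\pi)\le\int_0^1(1-kx)_+\,dx=\frac1{2k}.
$$
By the minimax theorem, some $\mu$ has $G(\mu,\pi)\le1/(2k)$ for every $\pi$. Take $\nu=k\mu$. ∎

**Lemma 14 (Constant accuracy).** Let $V$ satisfy Assumption 2, fix $\tau^\star\in V$, and let $\delta\in(0,1/2)$. Draw $m\ge C(d\log(e\Lambda)+\log(1/\delta))$ independent trajectories from $Q$. With probability at least $1-\delta$, every committee $\mu$ of mass $8$ on $V$ that is stable for their empirical law satisfies $Q(\tau_{2\mu}>\tau^\star)\le1/4$.

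*Proof.* Assumption 2 gives $V$ a VC dimension $v\le Cd\log(e\Lambda)$. Consider the functions $\omega\mapsto\mathbf 1\{\tau(\omega)\le\tau^\star(\omega)\}$ for $\tau\in V$. They equal one where $\tau^\star=\infty$. Elsewhere, they indicate whether $\omega_{\le\tau^\star(\omega)}\in F_\tau$. Since $\tau^\star$ is fixed, their VC dimension is at most $v$.

Their Rademacher average is therefore at most $C\sqrt{v/m}$, and $q_\mu(\cdot,\tau^\star)/8$ lies in their convex hull. Apply symmetrization, contraction, and the bounded-differences inequality (Boucheron et al., 2005, Section 3). With probability at least $1-\delta$, for all $\mu$ of mass $8$, the mean of $(1-q_\mu(\cdot,\tau^\star))_+$ exceeds its empirical mean by at most
$$
C\sqrt{\frac{v+\log(1/\delta)}m}\le\frac1{16}.
$$
For stable $\mu$, the mean is then at most $1/8$. The event $\tau_{2\mu}>\tau^\star$ implies $q_\mu<1/2$, and hence has probability at most $1/4$. ∎

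**Lemma 15 (A finite list).** Run the reweighting rule with $H$ monitors, threshold $\theta$, and rate $1$ on $m$ independent failures. Let $\bar\pi$ be the average of the normalized weights $\pi_1,\ldots,\pi_m$ used in these rounds. For each listed $\tau$, with probability at least $1-\delta$,
$$
\mathrm{Late}(\tau_{2\bar\pi/\theta};\tau)\le6\theta+\frac{6\log(H/\delta)}m .
$$

*Proof.* Let $X_t$ indicate that $\sigma_t$ is later than $\tau$ in round $t$. Its conditional mean given the past is $p_t=\mathrm{Late}(\sigma_t;\tau)$. By (3),
$$
\sum_tX_t\le(\log H+\theta m)/\log2 .
$$
The process $\exp\sum_{i\le t}((1-e^{-1})p_i-X_i)$ is a supermartingale. Markov's inequality therefore gives, with probability at least $1-\delta$,
$$
\sum_tp_t\le\frac{\sum_tX_t+\log(1/\delta)}{1-e^{-1}}\le3\bigl(\theta m+\log(H/\delta)\bigr).
$$
Suppose $\tau_{2\bar\pi/\theta}$ is later than $\tau$ on $\omega$, and put $u=\omega_{\le\tau(\omega)}$. Then $\bar\pi(u)<\theta/2$. So $\pi_t(u)<\theta$, and $\sigma_t$ is late on $\omega$, for at least half of the indices $t$. The lateness is thus at most $(2/m)\sum_tp_t$. ∎

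**Lemma 16 (Random transversals).** Let $k\ge100$ and $a\ge2\log k$ be integers, and put $N=\lceil e^{3a}\rceil$. There are sets $A_1,\ldots,A_N\subseteq[a]\times[k]$, each of size $a$, such that
$$
\frac1N\sum_{j=1}^Ne^{|A_j\cap R|}\le2e^{2|R|/k}\qquad\text{for all }R\subseteq[a]\times[k]. \tag{4}
$$
If $a=\lceil2\log k\rceil$, they can also be chosen to have VC dimension at most $10$.

*Proof.* Let the $A_j$ be graphs of independent uniform functions $[a]\to[k]$. For fixed $R$, the variable $e^{|A_j\cap R|}$ lies in $[1,e^a]$ and has mean at most $e^{(e-1)|R|/k}$. A violation of (4) requires the average to exceed its mean by at least one. By Hoeffding's inequality, this has probability at most $\exp(-2Ne^{-2a})\le\exp(-2e^a)$.

We have $e^a\ge ak$, since $e^{a/2}\ge\max\{a,k\}$. A union bound over the $2^{ak}$ sets $R$ leaves a failure probability at most $e^{-ak}$.

Now let $a=\lceil2\log k\rceil$, so that $a\le k$ and $N\le k^7$. If eleven points are shattered, then eleven distinct list entries contain the eleven subsets of size ten. An entry contains ten given points with probability at most $k^{-10}$. Some eleven points are therefore shattered with probability at most
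$$
(ak)^{11}(Nk^{-10})^{11}\le k^{-11}.
$$
The two failure probabilities sum to less than one. ∎

## Appendix B. Proofs of Propositions 3 and 4

**Proof of Proposition 3.** For part 1, let $V=\{\tau\in\mathcal T:\mathrm{FA}(\tau)\le\eta\}$. If $V$ is empty, use the silent monitor. Otherwise, take a committee $\nu$ of mass $k=1/(2\epsilon)$ on $V$ that is stable for $P_1$. Draw $U$ uniformly from $(0,1]$, and fire once $\nu(\omega_{\le t})\ge U$.

The false-alarm rate is at most $\mathbb E_{P_0}\nu(\omega)\le k\eta$. The lateness against $\tau\in V$ is at most $\mathbb E_{P_1}(1-q_\nu(\omega,\tau))_+\le\epsilon$.

For part 2, use the monitors in (1). A trajectory consists of a uniform symbol $z\in\mathbb Z_M$ followed by blanks. Failures have length $M$. A success has an independent, possibly zero length, which is at least $t\ge1$ with probability
$$
G(t):=w\left(1-\frac{t-1}{2\epsilon M}\right)_+,\qquad w:=\frac{\eta}{\epsilon+1/M}\le1 .
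$$
Every $\tau_j$ has false-alarm rate $M^{-1}\sum_{t=1}^MG(t)\le w(\epsilon+1/M)=\eta$.

Let a randomized monitor have lateness at most $\epsilon$ against every $\tau_j$. Let $t^\ast$ be its firing time on a failure, with $\infty$ replaced by $M+1$. Averaging over $j$ gives $\mathbb E(t^\ast-1)\le\epsilon M$. Since $G$ is convex and nonincreasing, its false-alarm rate is
$$
\mathbb E\,G(t^\ast)\ge G(1+\epsilon M)=w/2 .
$$
This tends to $\eta/(2\epsilon)$ as $M\to\infty$. ∎

**Proof of Proposition 4.** On a failure, the monitors that fire strictly before $\sigma_t$ hold less than a $\theta$ fraction of the weight. The total weight thus grows by a factor at most $1+\lambda\theta$. On a success it cannot grow, and a false alarm multiplies it by at most $1-\theta$. The final weight of $\tau^\star$ is $(1+\lambda)^{M_1}$. Hence
$$
(1+\lambda)^{M_1}\le H(1+\lambda\theta)^n(1-\theta)^{M_0},
$$
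which implies (3). Using $\log(1+\lambda)\ge\lambda\log2$, we obtain
$$
\frac{M_0}n\le\lambda+\frac{\log H}{\theta n},
\qquad
\frac{M_1}n\le\frac1{\log2}\left(\theta+\frac{\log H}{\lambda n}\right).
$$
Substituting the stated parameters proves the last claim. ∎

## Appendix C. Proof of Proposition 5

Put $J=\lceil\log_2(1/\epsilon)\rceil$. In stage $j$, let $\rho=2^{-j}$ and $\delta_j=\delta2^{j-J}$. Both batches have size
$$
m=\lceil C_1x/\rho\rceil,\qquad x:=d\log(e\Lambda/\rho)+\log(3/\delta_j),
$$
for a large absolute constant $C_1$. Summing over the stages gives the stated bound on $n_1$. Stage $j$ adds mass at most $32/\theta=1536\cdot2^j$, so the total mass is at most $1536\cdot2^J\le2^{12}/\epsilon$.

Condition on the earlier stages, and put $B=\{\tau_\nu>\tau^\star\}$. We show that if $P_1(B)\le\rho$, then the stage reduces the lateness to at most $\rho/2$ with probability at least $1-\delta_j$. The hypothesis holds at $j=0$ and $\sum_j\delta_j<\delta$, so this proves the proposition. Adding mass cannot increase lateness, so we may assume $P_1(B)>\rho/2$.

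The argument has three steps.

**Step 1: the list is short.** The set $I(\tau)$ is determined by the trace of $F_\tau$ on the $m$ prefixes $(\omega_i)_{\le\tau_\nu(\omega_i)-1}$. Since $x\ge d$, the number $H$ of listed sets satisfies
$$
\log H\le d\log(e\Lambda m/d)\le d\log(e\Lambda/\rho)+d\log(2C_1)+d\log(x/d)\le(2+\log(2C_1))\,x .
$$
For large enough $C_1$, it follows that
$$
m\ge48\log(3H/\delta_j)/\rho. \tag{5}
$$

**Step 2: one listed monitor repairs most of $B$.** The list contains $I^\star=I(\tau^\star)=\{i:\omega_i\in B\}$. By a Chernoff bound, $|I^\star|\ge m\rho/4$ except with probability $e^{-m\rho/16}\le\delta_j/3$.

Given $I^\star$, the trajectories it indexes are independent with law $P_1(\cdot\mid B)$. Apply Lemma 14 to this law, and put $\tau^\circ=\tau_{2\mu_{I^\star}}$. Except with a further probability $\delta_j/3$,
$$
P_1\bigl(B\cap\{\tau^\circ>\tau^\star\}\bigr)\le\rho/4. \tag{6}
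$$

**Step 3: the update competes with that monitor.** The list and $\tau^\circ$ are determined by the first batch. Let $\sigma$ be the monitor $\tau_{2\bar\pi/\theta}$, where $\bar\pi$ is viewed as a measure on the listed monitors. Apply Lemma 15 to the second batch. By (5), except with probability $\delta_j/3$,
$$
P_1(\sigma>\tau^\circ)\le\rho/4. \tag{7}
$$
If $\sigma$ has fired at a history $u$, then
$$
\frac4\theta\sum_I\bar\pi(I)\mu_I(u)\ \ge\ \frac2\theta\sum_I\bar\pi(I)\mathbf 1\{2\mu_I(u)\ge1\}\ \ge\ 1 .
$$
The updated committee is therefore no later than either $\tau_\nu$ or $\sigma$. It can be later than $\tau^\star$ only on
$$
\bigl(B\cap\{\tau^\circ>\tau^\star\}\bigr)\cup\{\sigma>\tau^\circ\}.
$$
By (6) and (7), this event has probability at most $\rho/2$. ∎

## Appendix D. Proofs of Theorem 6 and Corollary 7

The proof of Theorem 6 has three steps. We first bound lateness. We then bound false alarms for a vote of sampled unions, and finally remove the sampling.

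**Step 1: lateness.** Let $X$ count the entries of $S_0$ on which $\tau^\star$ fires. If $\eta=0$, then $X=0$ almost surely. Otherwise,
$$
\Pr(X>b)\le e^{(e-1)\eta n_0-(b+1)}\le\delta/4 .
$$
Condition on $S_0$ with $X\le b$, so that $\tau^\star\in V_i$ for every $i$.

Call $i$ *bad* if $\mathrm{Late}(\tau_{\nu_i};\tau^\star)>\epsilon_1/8$. By Proposition 5, each index is bad with probability at most $\delta/32$. By Markov's inequality, at most $N/8$ indices are bad except with probability $\delta/4$.

Whenever $\widehat\tau$ is late, more than $N/4$ of the $\tau_{\nu_i}$ are late. More than $N/8$ of these have indices that are not bad. Markov's inequality under $P_1$ gives $\mathrm{Late}(\widehat\tau;\tau^\star)\le\epsilon_1$.

**Step 2: sampled unions.** Condition now on $S_1$. Every $\nu_i$ has mass at most $K=2^{15}/\epsilon_1$. Put $r=\lceil3K\rceil$, and let $U$ be a vector of $r$ independent uniform variables.

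Use $U$ to draw $r$ independent monitors from $\nu_i/|\nu_i|$, with the same $U$ for every $i$. Let $O_i$ be the union of their alarm sets, with $O_i=\emptyset$ if $\nu_i=0$. For fixed $U$, the set $O_i$ is a fixed function of $S_0^i$, and it contains at most $rb$ entries of $S_0^i$. Let $O$ consist of the histories that lie in at least half of the $O_i$.

To apply Lemma 12, attach to each success an independent uniform tag in $[n_0^2]$. Let $\mathcal C$ be the family of sets
$$
(O'\times[n_0^2])\setminus E,
$$
where $O'$ is a union of at most $r$ alarm sets from $\mathcal T$ and $|E|\le rb$. On $m\ge\max\{d,rb\}$ points, this family has at most
$$
\bigl(1+(e\Lambda m/d)^d\bigr)^r\,\bigl(em/(rb)\bigr)^{rb}
$$
traces, where the last factor is one if $b=0$.

If $m$ points are shattered, one of the two factors is at least $2^{m/2}$. The first case gives $m\le Crd\log(e\Lambda r)$, and the second gives $m\le Crb$. Thus $\mathcal C$ has VC dimension at most $Cr(L+b)$.

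Delete from $O_i\times[n_0^2]$ the tagged entries of $S_0^i$ that it contains. This defines a consistent learner for the target $\emptyset\in\mathcal C$. The deletions change the majority vote on at most $n_0$ tagged points, whose total probability is at most $1/n_0$. By Lemma 12, for each fixed $U$, except with probability $\delta/4$,
$$
P_0(O)\le y:=\frac C{n_0}\left(r(L+b)+\log\frac1\delta\right). \tag{8}
$$

**Step 3: removing the sampling.** Fix $S_0$ and a history $u\in F_{\widehat\tau}$. At least $3N/4$ indices have $\nu_i(u)\ge1$. For each of them,
$$
\Pr_U(u\notin O_i)\le(1-1/K)^r\le e^{-3}.
$$
For $u$ to lie outside $O$, more than $N/4$ of these sets must miss it. By Markov's inequality, this has probability at most $4e^{-3}<1/4$.

Hence $\mathbb E_UP_0(F_{\widehat\tau}\setminus O)\le\mathrm{FA}(\widehat\tau)/4$. It follows that $P_0(O)\ge\mathrm{FA}(\widehat\tau)/2$ with probability at least $1/2$ over $U$. Together with (8), this gives
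$$
\Pr\bigl(\mathrm{FA}(\widehat\tau)>2y\bigr)\le2\Pr\bigl(P_0(O)>y\bigr)\le\delta/2 .
$$
Since $r\le C/\epsilon_1$, adding the failure probabilities from Step 1 completes the proof. ∎

**Proof of Corollary 7.** Condition on the next label being $y$. For each class $y'$, form a pool of its $n_{y'}$ observed trajectories and $n_{y'}$ unobserved ones. Include the next trajectory in pool $y$. Given the two pools as multisets, their orders are independent and uniform.

The learner can simulate $n_{y'}$ independent uniform draws from pool $y'$. If it has used $i$ distinct positions, it repeats a uniformly chosen used position with probability $i/(2n_{y'})$. Otherwise it takes the next observed trajectory. It then runs Algorithm 1 on the simulated samples.

Apply Theorem 6 to the empirical laws of the pools. Outside an event $\mathcal E$ of probability at most $\delta$, the type-$y$ error rate on pool $y$ is at most $\epsilon_y/4$. The error rate on its unobserved half is then at most $\epsilon_y/2$.

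Given the observations and the learner's coins, the unobserved half is exchangeable. The conditional error probability of the next trajectory is therefore at most $\epsilon_y/2$ plus the conditional probability of $\mathcal E$. By Markov's inequality, the latter exceeds $\epsilon_y/2$ with probability at most $2\delta/\epsilon_y\le\beta$. ∎

## Appendix E. Proof of Theorem 8

### E.1 A hidden set

Put $k=\lfloor1/(2\epsilon_1)\rfloor\ge100$. Fix integers $r\ge1$ and $a\ge2\log k$, so that $a\ge10$. Let $\mathcal U$ be a disjoint union of $r$ copies of $[a]\times[k]$, called blocks.

In each block, choose an independent uniform entry from the list in Lemma 16. Let $A$ be the union of these entries. Write $h=|A|=ra$ and $m=|\mathcal U|=hk$. For every fixed $R\subseteq\mathcal U$ with $|R|\le m/8$, inequality (4) gives
$$
\Pr(|A\cap R|\ge h/2)\le2^re^{2|R|/k-h/2}\le2^re^{-h/4}\le e^{-h/8}. \tag{9}
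$$

Below we construct distinct nonempty histories $u_x$, for $x\in\mathcal U$, and a monitor $\tau_A$ for each possible $A$. The monitor $\tau_A$ fires on $u_x$ exactly when $x\in A$. It also fires on every history that contains a special symbol $\bot$. The two laws are as follows.

- Under $P_1$, the trajectory is $u_x$ followed by $\bot$, with $x$ uniform on $\mathcal U$.
- Let $Q_0$ put mass $p=16\epsilon_0/m$ on each $u_x$ and the rest on the empty trajectory. Let $P_0$ be $Q_0$ conditioned to avoid $\{u_x:x\in A\}$.

This is a first-error model with $\tau^\star=\tau_A$, and $P_1$ does not depend on $A$.

Given the learner's output, put $R=\{x:u_x\in F_{\widehat\tau}\}$. Its lateness is at least $|A\setminus R|/m$, and its false-alarm rate is at least $p|R\setminus A|$. Meeting both budgets therefore implies
$$
|A\cap R|\ge h/2,\qquad|R|\le h+m/16\le m/8. \tag{10}
$$

Consider the reference experiment in which $S_0\sim Q_0^{n_0}$. In it, $R$ is independent of $A$, so (10) has probability at most $e^{-h/8}$ by (9). If $n_0\le1/(64p)$, the likelihood ratio of the true experiment to the reference is at most
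$$
(1-ph)^{-n_0}\le e^{2phn_0}\le e^{h/32}. \tag{11}
$$
The learner then succeeds with probability at most $e^{-3h/32}<3/4$. Reliability thus requires
$$
n_0>\frac1{64p}=\frac{rak}{1024\,\epsilon_0}\ge c\,\frac{ra}{\epsilon_0\epsilon_1}. \tag{12}
$$

### E.2 Part 1

Take $a=\lceil2\log k\rceil$ and $r=\lfloor d/10\rfloor$. Let $u_x$ be the one-step history $(x)$. The alarm set of $\tau_A$ consists of the histories that begin with a symbol in $A$ or contain $\bot$. By Lemma 16, a shattered set uses at most ten points from each block. The VC dimension is thus at most $d$, and (12) is the claimed bound.

Suppose the learner also sees $n'\le rk/144$ failures with step labels. Each reveals a uniform $x$ and the bit $\mathbf 1\{x\in A\}$. In the reference experiment, replace these bits by independent Bernoulli$(1/k)$ variables. Then $R$ is still independent of $A$.

A bit equal to one contributes a likelihood ratio of at most $k$. A bit equal to zero contributes at most $(1-1/k)^{-1}\le e^{2/k}$. In the true experiment, at most $8n'/k$ bits equal one with probability at least $7/8$. On that event, their total contribution is at most
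$$
\exp\bigl((8\log k+2)\,n'/k\bigr)\le\exp\bigl(r\log k/16\bigr)\le e^{h/32}.
$$
Combine this with (11). If $n_0\le1/(64p)$, the probability of success is at most $1/8+e^{-h/16}<3/4$, since $h\ge10$. So (12) still holds.

### E.3 Part 2

If $T-2<\exp(3\lceil2\log k\rceil)$, then $\log T\le C\log(1/\epsilon_1)$, and part 1 suffices. Otherwise, take $r=d$ and $a=\lfloor\log(T-2)/3\rfloor$. Then $a\ge2\log k$ and $a\ge c\log(T/\epsilon_1)$, and the list in Lemma 16 has at most $T-2$ entries.

For $x$ in block $i$, let $u_x$ consist of the symbol $x$, followed by the symbols $(i,j)$ for all $j$ with $x\in A_j$. Every trajectory then has length at most $T$.

Suppose $A$ uses entry $j_i$ in block $i$. Its predicate holds when the last symbol is $\bot$ or one of the $(i,j_i)$. The first-hit monitor of this predicate fires on $u_x$ exactly when $x\in A$.

These predicates cannot shatter two histories whose last symbols belong to the same block. Their VC dimension is therefore at most $d$. The claim follows from (12).

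### E.4 Part 3

Let $\tau_0$ fire only at $\bot$. For each integer $z\ge1$, let $\tau_z$ fire also when the first symbol is $z$. This class has VC dimension one.

For the bound on $n_0$, let $P_1$ be concentrated on $(1,\bot)$. First take $\tau^\star=\tau_1$, with $P_0$ concentrated on the empty trajectory. On an all-empty sample $S_0$, the output must then fire on $(1)$ with probability at least $1-\delta$.

Next take $\tau^\star=\tau_0$, and let $P_0$ put mass $2\epsilon_0$ on $(1)$ and the rest on the empty trajectory. Firing on $(1)$ now violates the false-alarm budget. Hence
$$
(1-2\epsilon_0)^{n_0}(1-\delta)\le\delta, \tag{13}
$$
which gives the bound on $n_0$.

For the bound on $n_1$, draw $z$ uniformly from $[M]$ and take $\tau^\star=\tau_z$. Let $P_0$ be uniform on the one-step trajectories $(z')$ with $z'\in[M]\setminus\{z\}$. Let $P_1$ put mass $2\epsilon_1$ on $(z,\bot)$ and the rest on $(\bot)$.

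With probability $(1-2\epsilon_1)^{n_1}$, all sampled failures equal $(\bot)$. To succeed, the output must fire on $(z)$ and on at most $1+\epsilon_0M$ of the $M$ one-step histories. Compare $S_0$ with a uniform sample from $[M]$, as in (11). The conditional probability of success is at most
$$
(1-1/M)^{-n_0}(\epsilon_0+1/M),
$$
which is below $1/2$ for large $M$. Thus $(1-2\epsilon_1)^{n_1}\le2\delta$, which gives the bound on $n_1$. ∎

## Appendix F. Remaining Proofs

**Proof of Proposition 9.** Put $w=\epsilon_1/(\epsilon_0+\epsilon_1)$ and $\gamma=\epsilon_0\epsilon_1/(\epsilon_0+\epsilon_1)$. Consider the mixture that returns a success with probability $w$. Otherwise it returns the prefix $\omega_{\le\tau^\star(\omega)}$ of a failure. Label these histories by membership in $F_{\tau^\star}$, which gives zero in the first case and one in the second.

A majority vote of monitors is a monitor $\sigma$, and its classification error is
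$$
w\,\mathrm{FA}(\sigma)+(1-w)\,\mathrm{Late}(\sigma;\tau^\star).
$$
By Lemma 12, $C(d+\log(1/\delta))/\gamma$ draws make this at most $\gamma$ with probability at least $1-\delta/2$. Both budgets then hold. The number of draws from class $y$ has mean $C(d+\log(1/\delta))/\epsilon_y$. By a Chernoff bound, both counts are at most twice their means with probability at least $1-\delta/2$. ∎

**Proof of Corollary 10.** Let $f^\star$ be the target, and let $n$ be the number of labeled points. Apply Lemma 12 to half of them. With probability at least $7/8$, this gives a classifier $g$ with $P(g\ne f^\star)\le\eta:=Cd/n$.

The sets $\{f\ne g\}$, for $f$ in the class, define one-step monitors of VC dimension at most $d$. Apply Theorem 6 with $P_0=P$, $P_1=Q$, and $\delta=1/8$, using the other half of the labeled points. Abstain when $\widehat\tau$ fires, and otherwise predict $g$. The abstention rate under $P$ is the false-alarm rate. The error under $Q$ is the lateness against $\{f^\star\ne g\}$. This proves the upper bounds.

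For the lower bound, use the construction of Appendix E.2 with target $\mathbf 1_A$. Let $P=P_0$, and let $Q$ be uniform on $\mathcal U$. Let $R\subseteq\mathcal U$ be the set on which the output abstains or predicts one. Success implies
$$
|A\setminus R|\le h/2,\qquad |R|\le h+h/2+m/16\le m/8 .
$$
The argument leading to (12) now applies unchanged. ∎

**Proof of Theorem 11.** The three cases are exhaustive and disjoint, because a shattered set yields a star and hence $D\le s$.

*Part 1.* Fire as soon as any monitor that is silent on $S_0$ fires. Almost surely, this output is never later than $\tau^\star$.

Among $n+1$ successes, consider those on which some monitor fires while remaining silent on the other $n$. They form a star, so there are at most $s$ of them. By symmetry, $\mathbb E\,\mathrm{FA}\le s/(n+1)$. Markov's inequality shows that $n\ge4s/\epsilon$ suffices.

For the lower bound, take $\tau\in\mathcal T$ and $u\in F_\tau$, and let $P_1$ be concentrated on $u$. Repeat the argument for (13) with the history $u$, using $\tau$ and the silent monitor as the two comparators.

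*Part 2.* The upper bound is Theorem 6. For the lower bound, take a star of size $k=\lfloor1/(2\epsilon)\rfloor\ge16$, and let $P_1$ be uniform on its histories. Let $Q_0$ put mass $p=16\epsilon/k$ on each of them and the rest on the empty trajectory. Draw $j$ uniformly from $[k]$, take $\tau^\star=\tau_j$, and let $P_0$ be $Q_0$ conditioned to avoid $u_j$.

A successful output fires on $u_j$ and on at most $1+k/16\le k/8$ histories of the star. If $S_0$ is drawn from $Q_0$, this has probability at most $1/8$. The likelihood ratio is at most $e^{2pn}$. For $n\le1/(2p)=k/(32\epsilon)$, the learner thus succeeds with probability at most $e/8<3/4$.

*Part 3.* Take $2M$ shattered histories and a uniform subset $H$ of size $M$. Let $P_1$ be uniform on $H$ and $P_0$ uniform on the other $M$ histories. Let $\tau^\star$ have trace $H$.

Suppose the samples show $i$ distinct histories from $H$ and $j$ from its complement. Each unseen history then lies in $H$ with conditional probability $(M-i)/(2M-i-j)$. Whatever the learner decides on these histories,
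$$
\mathbb E[\mathrm{FA}+\mathrm{Late}]\ge\mathbb E\,\frac{\min\{M-i,M-j\}}M\ge1-\frac nM .
$$
Reliability bounds the left side by $2\epsilon+1/2<1$. Letting $M\to\infty$ gives a contradiction. ∎
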